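\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\B{{\mathcal{B}}}
\def\one{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Sharp Convergence Conditions for Belief Propagation\\ on Linear Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian belief propagation (GBP) on a linear Gaussian model is known to converge exactly when a nonsymmetric matrix $Q$, built from the limiting message variances, has spectral radius $\rho(Q)<1$. We determine how the model controls $\rho(Q)$, on every factor graph and for nodes of any dimension. Let $\gamma$ be the squared spectral norm of the whitened measurement matrix. We prove three main results. First, outside an explicit disc the eigenvalues of $Q$ are real, and they are detected by a sparse symmetric matrix. When the individual coefficients are small, positive definiteness of this matrix is necessary and sufficient for convergence, however large $\gamma$ is. Second, the worst-case value of $\rho(Q)$ is exactly $\max\{\gamma,2\gamma/(1+\gamma)\}$. Hence GBP converges on every topology when $\gamma<1$, and the constant $1$ is optimal. The number of iterations needed does not depend on the size of the network. Third, damping moves the threshold to exactly $1+\sqrt2$. Above it there are models on which every damping factor fails.
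\end{abstract}

\section{Introduction}

Let $x\sim\mathcal N(0,W)$ be observed through $y=Ax+z$, where the noise $z\sim\mathcal N(0,R)$ is independent of $x$ and $W,R\succ0$ are block diagonal. The posterior distribution has the information form
\[
p(x|y)\propto\exp\Big\{-\frac12x^TJx+h^Tx\Big\},\qquad J=W^{-1}+A^TR^{-1}A,\quad h=A^TR^{-1}y .
\]
When the blocks of $x$ and $y$ belong to different agents, each agent wants its own block of the mean $\mu=J^{-1}h$. Gaussian belief propagation (GBP) tries to find it by passing messages along the factor graph of $A$. Its fixed points give the exact mean \cite{WF}, so the issue is whether the messages converge.

Du, Ma, Wu, Kar and Moura \cite{Du,DuJ} proved that the message inverse variances converge from every positive semidefinite initialization. They also proved that the means converge from every initialization if and only if $\rho(Q)<1$, where $-Q$ is the matrix of the limiting mean update, and that this holds when the factor graph is a forest together with one loop. The matrix $Q$ is nonsymmetric, is indexed by the edges of the graph, and depends on the solution of a nonlinear system. With two or more loops, their criterion does not say which models are safe.

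Several partial answers are known. Scalar models whose observations involve at most two variables always converge \cite{MVR,LiWuJ}. For observations of higher order, Li and Wu \cite{LiWu} give conditions for several asynchronous schedules. Diagonal dominance and walk-summability \cite{WF,MJW} can be applied to an augmented matrix \cite{Bickson}. For scalar models they then require at least that the entrywise absolute value of $R^{-1/2}AW^{1/2}$ have norm below one, which ignores all cancellation between signs. Montanari, Prabhakar and Tse \cite{MPT} do use cancellation, for large dense matrices with independent random signs. Rangan, Schniter, Fletcher and Sarkar \cite{Rangan} obtain deterministic spectral norm conditions for a different algorithm, generalized approximate message passing (GAMP). They also show that enough damping always makes Gaussian GAMP converge. More recently, Watanabe \cite{Wat} has described the variance fixed points of pairwise Markov random fields, and Cheng et al.\ \cite{Cheng} have given a spectral radius criterion for a hierarchical variant of GBP. We are not aware of an earlier bound on $\rho(Q)$, valid on all factor graphs, in terms of the signal-to-noise ratio (SNR)
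\begin{equation}\label{snr}
\gamma=\sigma^2,\qquad \sigma=\big\|R^{-1/2}AW^{1/2}\big\| .
\end{equation}
Throughout, $\|\cdot\|$ is the spectral norm or the Euclidean norm.

The guarantees for GAMP do not carry over to GBP. Take six scalar variables, $W=R=I$, and
\begin{equation}\label{six}
A=\sigma\Big(I-\frac13\one\one^T\Big),
\end{equation}
where $\one$ is the all-ones vector. Here $A/\sigma$ is orthogonal, so $J=(1+\gamma)I$ and the variables are independent under the posterior. Nevertheless, for $\gamma=594$ the matrix $Q$ has an eigenvalue with real part $-4/3$, and GBP diverges for every damping factor (Section~\ref{sec:damp}). Larger matrices of this kind turn out to be extremal.

In this paper we locate the spectrum of $Q$ for an arbitrary linear Gaussian model. Theorem~\ref{thm:crit} shows that, outside an explicit disc, it is governed by a symmetric matrix with the sparsity of the factor graph. For small coefficients, squared row norms $\alpha$ and squared column norms $\beta$, this gives the convergence threshold $\gamma=1+2(\alpha+\beta)$, with no randomness assumed (Corollary~\ref{cor:bal}). Theorem~\ref{thm:worst} shows that, over all models with SNR $\gamma$,
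\[
\sup\rho(Q)=\max\Big\{\gamma,\ \frac{2\gamma}{1+\gamma}\Big\}.
\]
Thus $A^TR^{-1}A\prec W^{-1}$ guarantees convergence with any number of loops. Theorem~\ref{thm:damp} finds the supremum of the damping factors that are safe at SNR $\gamma\geq1$; it vanishes at $\gamma=1+\sqrt2$. Theorem~\ref{thm:belief} turns the spectral bounds into a bound on the error after $\ell$ iterations, with a constant that is independent of the network.

\section{GBP on the Linear Gaussian Model}\label{sec:model}

The unknowns are vectors $x_i\sim\mathcal N(0,W_i)$. The observations are $y_n=\sum_{i\in\B(f_n)}A_{n,i}x_i+z_n$ with $z_n\sim\mathcal N(0,R_n)$, and all $x_i$ and $z_n$ are independent. The factor graph has a variable node $i$ for each unknown and a factor node $f_n$ for each observation, and $\B(a)$ is the set of neighbors of node $a$. The graph is any finite bipartite graph. The dimensions and ranks of the blocks $A_{n,i}$ are unrestricted. We call the model \emph{scalar} if all blocks are $1\times1$.

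The substitutions $x_i\to W_i^{-1/2}x_i$ and $y_n\to R_n^{-1/2}y_n$ change each message by a linear change of variable and replace $Q$ by a similar matrix. We therefore assume from now on that
\[
W=I,\qquad R=I,\qquad \sigma=\|A\| .
\]

Following \cite{MPT}, we treat the two kinds of nodes alike. Put
\[
H=\begin{bmatrix}0&A^T\\ A&0\end{bmatrix},\qquad \hat y=\begin{bmatrix}0\\ y\end{bmatrix},
\]
and let $S_a=1$ at variable nodes and $S_a=-1$ at factor nodes. The message from $i$ to $f_n$ is a Gaussian density with covariance $G_{i\to f_n}$ and mean $m_{i\to f_n}$. The message from $f_n$ to $i$ has inverse variance $A_{n,i}^TG_{f_n\to i}A_{n,i}$ and potential vector $A_{n,i}^Tm_{f_n\to i}$. In these terms both updates of \cite{Du,DuJ} read
\begin{equation}\label{update}
G^{\rm new}_{a\to b}=\Big[I+\sum_{c\in\B(a)\setminus b}H_{ac}G_{c\to a}H_{ca}\Big]^{-1},\qquad
m^{\rm new}_{a\to b}=G^{\rm new}_{a\to b}\Big[\hat y_a+S_a\sum_{c\in\B(a)\setminus b}H_{ac}m_{c\to a}\Big].
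\end{equation}
The covariance and mean of the belief at a variable node are given by the same formulas with the sums taken over all neighbors.

The initial factor-to-variable messages have arbitrary means and arbitrary positive semidefinite inverse variances. Iteration $\ell\geq1$ computes the variable-to-factor messages, then the factor-to-variable messages, and then the beliefs. We write $v^{(\ell)}$ for the stacked variable-to-factor means and $\mu^{(\ell)}$ for the stacked belief means.

It is convenient to count half steps $k=0,1,\ldots$, in each of which (\ref{update}) is applied to all directed edges. At $k=0$ we take the variable-to-factor messages of iteration $1$, and we put $G_{f_n\to i}=I$ and $m_{f_n\to i}=0$. The messages of iteration $\ell$ then appear at $k=2\ell-2$ and $k=2\ell-1$. They do not depend on the artificial values, because the graph is bipartite. Let $G_k$ be the block diagonal matrix of all $G_{a\to b}$ at half step $k$, and let $m_k$ be the vector of all $m_{a\to b}$. Note that $0\prec G_k\preceq I$ for all $k$.

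A \emph{node vector} $u$ has a block $u_a$ for each node. An \emph{edge vector} $w$ has a block $w_{a\to b}$, of the same size as $u_a$, for each directed edge. Define
\[
(Eu)_{a\to b}=u_a,\qquad (Kw)_{a\to b}=H_{ab}w_{b\to a},\qquad F=KE .
\]
Then $K$ is symmetric and $F^TE=H$. The matrix $F^TF$ is block diagonal, with blocks
\begin{equation}\label{local}
\sum_{c\in\B(a)}H_{ac}H_{ca}=(H^2)_{aa}\preceq\gamma I .
\end{equation}
Hence $\|H\|=\sigma$, $\|F\|\leq\sigma$ and $\|K\|=\max_{n,i}\|A_{n,i}\|\leq\sigma$. Let $S$ multiply $u_a$ and $w_{a\to b}$ by $S_a$. It commutes with $E$ and $G_k$, and it anticommutes with $H$, $K$ and $F$. With the block diagonal matrices $D_k=F^TG_kF$ and $P_k=(I+D_k)^{-1}$, the updates (\ref{update}) give
\begin{align}
(G_{k+1}^{-1}+KG_kK)E&=E(I+D_k),\label{Gid}\\
m_{k+1}&=G_{k+1}\big[E\hat y+S(EF^T-K)m_k\big].\label{mrec}
\end{align}
The belief mean $\mu^{(\ell)}$ consists of the variable blocks of
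\begin{equation}\label{belief}
P_k(\hat y+SF^Tm_k),\qquad k=2\ell-1 .
\end{equation}

\section{GBP Convergence Analysis}

The matrices $G_k$ evolve independently of the means, so we treat them first. We then study the message means, without and with damping, and finally the belief means.

\subsection{Convergence of the Message Inverse Variance}

Convergence of $G_k$ is due to \cite{Du,DuJ}. We need constants that depend on $\gamma$ alone, so we repeat their part metric argument in quantitative form. No attempt is made to optimize the rate.

\begin{proposition}\label{prop:var}
Let $\chi=\gamma/(1+\gamma)$. The sequence $G_k$ converges to a limit $G$ that does not depend on the initialization. Moreover $(1+\gamma)^{-1}I\preceq G\preceq I$ and $\|G_k-G\|\leq(1+\gamma)\chi^k$ for all $k\geq0$.
\end{proposition}

\begin{proof}
By (\ref{local}), each block of $G_{k+1}^{-1}$ has the form $I+X$ with $0\preceq X\preceq\gamma I$. In particular $X\preceq\chi(I+X)$. Let $G_k'$ be a second trajectory, and let $c_k\geq1$ be the least number with $G_k\preceq c_kG_k'$ and $G_k'\preceq c_kG_k$. Then $c_1\leq1+\gamma$. Corresponding blocks satisfy $X\preceq c_kX'$, so
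\[
I+X\preceq I+X'+(c_k-1)X'\preceq\big(1+\chi(c_k-1)\big)(I+X').
\]
The same holds with the trajectories exchanged. Thus $c_{k+1}-1\leq\chi(c_k-1)$, and $\|G_k-G_k'\|\leq c_k-1\leq(1+\gamma)\chi^k$ for $k\geq1$. Taking $G_k'=G_{k+j}$ shows that $G_k$ is a Cauchy sequence. All claims follow, the bound for $k=0$ being trivial.
\end{proof}

\subsection{Convergence of the Message Mean}\label{sec:mean}

Let $D=F^TGF$ and $B=G(EF^T-K)$. The matrix $B$ exchanges variable-to-factor and factor-to-variable messages. Two applications of (\ref{mrec}) give
\begin{equation}\label{vrec}
v^{(\ell+1)}=q_\ell-Q_\ell v^{(\ell)},
\end{equation}
where $q_\ell$ converges and $Q_\ell$ converges to the restriction $Q$ of $B^2$ to the variable-to-factor messages. This is the matrix $Q$ of \cite{Du,DuJ}. Its nonzero eigenvalues are the squares of the nonzero eigenvalues of $B$.

Besides $\sigma$, the analysis uses the numbers
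\[
\kappa=\|G^{1/2}KG^{1/2}\|,\qquad \delta=\|D\|,\qquad
r_0=\max\Big\{\sigma\kappa,\ \frac{\delta+\sigma\kappa}{1+\delta}\Big\}.
\]
The number $\kappa$ measures the strongest single edge. We have
\begin{equation}\label{params}
\kappa\leq\max_{n,i}\|A_{n,i}\|\leq\sigma,\qquad \delta\leq\gamma,\qquad \kappa^2\leq r_0,
\end{equation}
and $r_0<1$ if and only if $\sigma\kappa<1$.

We first split each message into a node part and an edge part. This splitting is used in \cite{MPT} to derive an approximate algorithm; here no term is dropped. Multiplying (\ref{Gid}) by $G_{k+1}$ on the left and by $P_k$ on the right gives $G_{k+1}E=EP_k+G_{k+1}KG_kFP_k$. So, for every edge vector $m$,
\begin{equation}\label{split}
G_{k+1}(EF^T-K)m=Eu'+w',\qquad u'=P_kF^Tm,\quad w'=G_{k+1}(KG_kFu'-Km).
\end{equation}
If $m=Eu+w$, this becomes
\begin{equation}\label{lift}
u'=P_k(Hu+F^Tw),\qquad w'=G_{k+1}(KG_kFu'-Fu-Kw).
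\end{equation}
Let $L_k$ be the linear map $(u,w)\mapsto(u',w')$, and let $L$ be its limit. The matrices $L$ and $B$ are the two compositions of the maps $(u,w)\mapsto Eu+w$ and $m\mapsto(u',w')$. They therefore have the same nonzero eigenvalues. The advantage of $L$ is that it does not contain $E$, whose norm grows with the degrees.

For complex $\nu\notin[-\kappa,\kappa]$, define
\begin{equation}\label{T}
Z(\nu)=(\nu G^{-1}+K)^{-1},\qquad T(\nu)=\nu I-H+(\nu^2+1)F^TZ(\nu)F .
\end{equation}
The inverse exists because $Z(\nu)=G^{1/2}(\nu I+G^{1/2}KG^{1/2})^{-1}G^{1/2}$. The matrix $T(\nu)$ is real and symmetric for real $\nu$, and
\begin{equation}\label{Tprop}
T(-\nu)=-ST(\nu)S,\qquad \lim_{\nu\to\infty}T(\nu)/\nu=I+D .
\end{equation}
The next proposition is a version of the weighted Ihara--Bass formula \cite{WaFu,SM}, with $T$ in the role of the Bethe Hessian \cite{SKZ}.

\begin{proposition}\label{prop:IB}
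Let $\nu\notin[-\kappa,\kappa]$. The equation $(\nu I-L)(u,w)=(\phi,\psi)$ is equivalent to
\begin{equation}\label{solve}
T(\nu)u=(I+D)\phi+F^TZ(\nu)\tilde\psi,\qquad
w=\nu GFu-(\nu^2+1)Z(\nu)Fu+Z(\nu)\tilde\psi,
\end{equation}
where $\tilde\psi=G^{-1}\psi-KGF\phi$. In particular, $\nu$ is an eigenvalue of $B$ if and only if $T(\nu)$ is singular.
\end{proposition}

\begin{proof}
Substituting $u'=\nu u-\phi$ and $w'=\nu w-\psi$ in the limit of (\ref{lift}) gives
\[
(I+D)(\nu u-\phi)=Hu+F^Tw,\qquad (\nu G^{-1}+K)w=(\nu KG-I)Fu+\tilde\psi .
\]
Since $\nu KG-I=(\nu G^{-1}+K)\nu G-(\nu^2+1)I$, the second equation is the stated formula for $w$. Insert it in the first equation. The terms $\nu Du$ cancel, and the stated equation for $u$ remains. For the last claim take $\phi=0$ and $\psi=0$, and note that $\nu\neq0$.
\end{proof}

Kotani and Sunada \cite{KS} located the poles of the zeta function of an unweighted graph by evaluating a quadratic matrix polynomial on a null vector. Our $T$ is rational, with poles coming from every edge. The key step is that these poles can be replaced by a single one.

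\begin{proposition}\label{prop:quad}
Let $u$ be a complex unit node vector and put $f_u(\nu)=u^*T(\nu)u$. Every zero $\nu\notin[-\kappa,\kappa]$ of $f_u$ is a root of a real polynomial
\begin{equation}\label{quad}
p(X)=(X-t)(X-s)+d(X^2+1),\qquad |t|\leq\sigma,\quad |s|\leq\kappa,\quad 0\leq d\leq\delta .
\end{equation}
If $|\nu|^2>r_0$, then $\nu$ is real. If $\nu>\sqrt{r_0}$, then $f_u'(\nu)>0$.
\end{proposition}

\begin{proof}
Let $s_j\in[-\kappa,\kappa]$ be the eigenvalues of $-G^{1/2}KG^{1/2}$. Let $\pi_j$ be the squared moduli of the coordinates of $G^{1/2}Fu$ in a corresponding orthonormal eigenbasis. With $t=u^*Hu\in[-\sigma,\sigma]$,
\begin{equation}\label{f}
f_u(\nu)=\nu-t+(\nu^2+1)\sum_j\frac{\pi_j}{\nu-s_j},\qquad \sum_j\pi_j=u^*Du\leq\delta .
\end{equation}
Fix the zero $\nu$. If all $\pi_j$ vanish, take $d=s=0$. Otherwise put
\[
\tau_j=\frac{\pi_j}{|\nu-s_j|^2},\qquad \tau=\sum_j\tau_j,\qquad s=\frac1\tau\sum_j\tau_js_j,\qquad d=\tau|\nu-s|^2 .
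\]
Then $|s|\leq\kappa$. By convexity, $d\leq\sum_j\tau_j|\nu-s_j|^2\leq\delta$. Also $\sum_j\tau_j(\bar\nu-s_j)=\tau(\bar\nu-s)$. So in both cases
\begin{equation}\label{match}
\sum_j\frac{\pi_j}{\nu-s_j}=\frac d{\nu-s},\qquad \sum_j\frac{\pi_j}{|\nu-s_j|^2}=\frac d{|\nu-s|^2}.
\end{equation}
The first identity gives $p(\nu)=(\nu-s)f_u(\nu)=0$.

The product of the two roots of $p$ is
\[
\frac{d+ts}{1+d}\leq\frac{d+\sigma\kappa}{1+d}\leq r_0,
\]
because the middle expression is monotone in $d\in[0,\delta]$. If $\nu$ is not real, this product is $|\nu|^2$, which proves the second claim.

If $\nu>\sqrt{r_0}$, the other root is at most $r_0/\nu<\nu$, so $p'(\nu)>0$. For real $\nu$, the two identities (\ref{match}) show that $f_u(X)$ and $p(X)/(X-s)$ have the same derivative at $X=\nu$. Hence $f_u'(\nu)=p'(\nu)/(\nu-s)$, which is positive because $\nu>\kappa\geq s$.
\end{proof}

We can now replace the spectral radius condition by a definiteness condition.

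\begin{theorem}\label{thm:crit}
In every linear Gaussian model, each eigenvalue of $Q$ of modulus greater than $r_0$ is real and positive. For every $\nu>\sqrt{r_0}$,
\[
\rho(Q)<\nu^2\quad\text{if and only if}\quad T(\nu)\succ0 .
\]
In particular, if $\sigma\kappa<1$, then $\rho(Q)<1$ if and only if $T(1)\succ0$.
\end{theorem}

\begin{proof}
An eigenvalue of $B$ of modulus greater than $\sqrt{r_0}\geq\kappa$ is a zero of some $f_u$, by Proposition~\ref{prop:IB}. It is real by Proposition~\ref{prop:quad}. This proves the first claim.

Suppose that $T(\nu)\succ0$, so that $f_u(\nu)>0$ for every unit vector $u$. At a first zero of $f_u$ in $(\nu,\infty)$ the derivative would be nonpositive, contrary to Proposition~\ref{prop:quad}. Thus $T\succ0$ on $[\nu,\infty)$, and $T\prec0$ on $(-\infty,-\nu]$ by (\ref{Tprop}). So $B$ has no eigenvalue of modulus at least $\nu$.

Suppose that $T(\nu)$ is not positive definite. Its least eigenvalue is continuous on $(\kappa,\infty)$ and eventually positive, by (\ref{Tprop}). So $T$ is singular at some point of $[\nu,\infty)$, and $\rho(Q)\geq\nu^2$. This last implication uses only $\nu>\kappa$.
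\end{proof}

By (\ref{params}), the hypothesis $\sigma\kappa<1$ holds whenever $\|A\|\max_{n,i}\|A_{n,i}\|<1$. The matrix $T(1)$ is indexed by nodes, and the contribution of an edge can be computed by its two endpoints. In a scalar model, with $\kappa_{ab}^2=H_{ab}^2G_{a\to b}G_{b\to a}$, its nonzero entries are
\[
T(1)_{aa}=1+2\sum_{b\in\B(a)}\frac{H_{ab}^2G_{b\to a}}{1-\kappa_{ab}^2},\qquad
T(1)_{ab}=-H_{ab}\,\frac{1+\kappa_{ab}^2}{1-\kappa_{ab}^2}.
\]
For balanced matrices with small entries, the limiting variances can be eliminated altogether.

\begin{corollary}\label{cor:bal}
For all $\alpha,\beta,\eta>0$ there is $\epsilon>0$ with the following property. Consider a scalar model, of any size and topology, with $|A_{n,i}|\leq\epsilon$ for all $n,i$. Assume that every squared row norm of $A$ is within $\epsilon$ of $\alpha$ and every squared column norm is within $\epsilon$ of $\beta$. Then
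\[
\rho(Q)<1\ \text{ if }\ \gamma\leq1+2(\alpha+\beta)-\eta,\qquad
\rho(Q)\geq1\ \text{ if }\ \gamma\geq1+2(\alpha+\beta)+\eta .
\]
\end{corollary}

\begin{proof}
Let $\epsilon<\frac12\min\{1,\alpha,\beta\}$. The constants in $O(\epsilon)$ will depend only on $\alpha$ and $\beta$. Choose $d_x,d_f>0$ with $d_x(1+d_f)=\beta$ and $d_f(1+d_x)=\alpha$. They exist because $d\mapsto\alpha/(1+\beta/(1+d))$ maps $[0,\alpha]$ continuously into $(0,\alpha]$. Write $d_a=d_x$ at variable nodes and $d_a=d_f$ at factor nodes. The diagonal entries of $D$ satisfy
\begin{equation}\label{Dfix}
D_a=\sum_{c\in\B(a)}H_{ac}^2G_{c\to a},\qquad G_{c\to a}(1+D_c)=1+\kappa_{ac}^2\in[1,1+\epsilon^2].
\end{equation}
All $D_a$ and $d_a$ lie in $(0,M]$, where $M=1+\alpha+\beta$. On this interval the derivative of $\log(1+d)$ with respect to $\log d$ is at most $M/(1+M)$. So (\ref{Dfix}) shows that $\Delta=\max_a|\log(D_a/d_a)|$ satisfies $\Delta\leq\frac M{1+M}\Delta+O(\epsilon)$. Hence $D_a=d_a+O(\epsilon)$ for every $a$.

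Since $\kappa\leq\epsilon$, we have $\|F^TZ(1)F-D\|\leq\delta\kappa/(1-\kappa)=O(\epsilon)$. Therefore $T(1)$ is within $O(\epsilon)$ in norm of
\[
\begin{bmatrix}(1+2d_x)I&-A^T\\-A&(1+2d_f)I\end{bmatrix}.
\]
The least eigenvalue of this matrix is $1+d_x+d_f-\sqrt{(d_x-d_f)^2+\gamma}$. It decreases strictly in $\gamma$ and vanishes at $\gamma=(1+2d_x)(1+2d_f)=1+2(\alpha+\beta)$. For small $\epsilon$, the first case thus has $T(1)\succ0$ and $\sigma\kappa<1$, and Theorem~\ref{thm:crit} applies. In the second case $T(1)$ is not positive definite and $\kappa<1$, so the last paragraph of the proof of Theorem~\ref{thm:crit} applies.
\end{proof}

For example, large dense matrices with independent random signs have $\gamma\to(\sqrt\alpha+\sqrt\beta)^2\leq2(\alpha+\beta)$ almost surely \cite{YBK}. This recovers the convergence at every SNR found in \cite{MPT}. The corollary applies equally to deterministic matrices, such as a fixed fraction of the rows of a large scaled Hadamard matrix, for which $\gamma=\alpha$. At high SNR the threshold agrees with the condition $\gamma<2(\alpha+\beta)$ of \cite[Theorem~2]{Rangan} for undamped GAMP with scalar step sizes.

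To show that our bounds cannot be improved, we use a family that contains (\ref{six}). It consists of $N$ scalar agents, each of which observes all the variables.

\begin{proposition}\label{prop:ex}
Let $s,t\geq0$, $N\geq2$ and $A=sI-\frac{s+t}N\one\one^T\in\mathbb R^{N\times N}$. Then $\sigma=\max\{s,t\}$, and $\kappa\to s$ as $N\to\infty$. For each root $\nu$ of $(X-t)(X-s)+s^2(X^2+1)$, some eigenvalue of $Q$ tends to $\nu^2$.
\end{proposition}

\begin{proof}
The matrix $A$ is symmetric, with eigenvalues $s$ and $-t$. Its diagonal entries are $A_0=s-(s+t)/N$, and its other entries are $A_1=-(s+t)/N$. The model is invariant under permuting the agents, and the variance update is also invariant under exchanging variables with factors. Since $G$ is unique, it takes one value $g_0$ on the directed edges between $i$ and $f_i$ and one value $g_1$ on all others. These satisfy
\begin{equation}\label{g01}
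g_0^{-1}=1+(N-1)A_1^2g_1,\qquad g_1^{-1}=1+A_0^2g_0+(N-2)A_1^2g_1 .
\end{equation}
Thus $g_0\to1$, $g_1\to1/(1+s^2)$, and $\kappa=\max\{|A_0|g_0,|A_1|g_1\}\to s$. The edge vectors that are constant on each of the two classes form an invariant subspace of $B$. On it $B$ acts as
\begin{equation}\label{two}
\begin{bmatrix}0&(N-1)A_1g_0\\ A_0g_1&(N-2)A_1g_1\end{bmatrix}
\ \longrightarrow\
\begin{bmatrix}0&-(s+t)\\ \frac s{1+s^2}&-\frac{s+t}{1+s^2}\end{bmatrix}.
\end{equation}
The characteristic polynomial of the limit is $[(X+t)(X+s)+s^2(X^2+1)]/(1+s^2)$. Its roots are the numbers $-\nu$.
\end{proof}

This family shows that the constant $1$ in the hypothesis $\sigma\kappa<1$ of Theorem~\ref{thm:crit} is optimal. Take $s=3/4$ and $4/3<t<2$, so that $\sigma\kappa\to st$, which can be arbitrarily close to $1$. The product of the two roots is $(s^2+st)/(1+s^2)>1$, so $\rho(Q)>1$ for large $N$. On the other hand, the edges with coefficient $A_1$ contribute $O(1/N)$ in norm to $F^TZ(1)F$. Hence
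\[
T(1)=I-H+2H_0^2(I+H_0)^{-1}+o(1),\qquad H_0=\begin{bmatrix}0&sI\\ sI&0\end{bmatrix}.
\]
The matrices $H_0$ and $H$ commute, with joint eigenvalues $\pm(s,s)$ and $\pm(s,-t)$. Three of these pairs have $H$-eigenvalue below $1$, and the pair $(-s,t)$ gives $1-t+9/2>0$. So $T(1)\succ0$ for large $N$, although GBP diverges.

We now determine the worst case over all topologies and dimensions.

\begin{theorem}\label{thm:worst}
Every linear Gaussian model with SNR $\gamma$ satisfies
\[
\rho(Q)\leq r(\gamma):=\max\Big\{\gamma,\ \frac{2\gamma}{1+\gamma}\Big\}.
\]
For every $\gamma>0$, the supremum of $\rho(Q)$ over scalar models with SNR $\gamma$ equals $r(\gamma)$. In particular, $\rho(Q)<1$ on every factor graph when $\gamma<1$, and for each $\gamma>1$ there is a scalar model with $\rho(Q)>1$.
\end{theorem}

\begin{proof}
By (\ref{params}), $r_0\leq\max_{0\leq d\leq\gamma}(d+\gamma)/(1+d)=r(\gamma)$. Let $\nu>\sqrt{r(\gamma)}$. Then $\nu>\sigma\geq\kappa$, so $Z(\nu)\succ0$ and $T(\nu)\succeq\nu I-H\succ0$. Theorem~\ref{thm:crit} gives $\rho(Q)<\nu^2$, which proves the bound.

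For the supremum, apply Proposition~\ref{prop:ex} twice. With $(s,t)=(0,\sigma)$, one root is $\sigma$. With $(s,t)=(\sigma,\sigma)$, the roots are not real, and their squared modulus is $2\gamma/(1+\gamma)$.
\end{proof}

No argument that takes absolute values of the entries of $Q$ can give this theorem. If $A$ is an $N\times N$ Hadamard matrix multiplied by $\sigma/\sqrt N$, then each row of $|Q|$ sums to at least $\gamma(N-1)^2/(N(1+\gamma)^2)$. So $\rho(|Q|)$ is unbounded in $N$ for every fixed $\gamma>0$.

\subsection{Convergence of the Damped Message Mean}\label{sec:damp}

The usual remedy for divergence is to choose a damping factor $\omega>0$ and replace (\ref{vrec}) by
\[
v^{(\ell+1)}=(1-\omega)v^{(\ell)}+\omega\big(q_\ell-Q_\ell v^{(\ell)}\big).
\]
The fixed points do not change, and the limiting iteration matrix is $Q_{[\omega]}=I-\omega(I+Q)$. If $\rho(Q_{[\omega]})<1$, the means converge. If $\rho(Q_{[\omega]})>1$ and the variances start at their limits, the means are unbounded for some initial values. Define
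\[
\omega^*(\gamma)=\frac{2(1+2\gamma-\gamma^2)}{(1+\gamma)^2}.
\]
This function equals $1$ at $\gamma=1$ and changes sign at $\gamma=1+\sqrt2$.

\begin{theorem}\label{thm:damp}
Let $1\leq\gamma<1+\sqrt2$. If $0<\omega<\omega^*(\gamma)$, then $\rho(Q_{[\omega]})<1$ for every linear Gaussian model with SNR at most $\gamma$. If $\omega>\omega^*(\gamma)$, then $\rho(Q_{[\omega]})>1$ for some scalar model with SNR $\gamma$.

For each $\gamma>1+\sqrt2$, there is a scalar model with SNR $\gamma$ such that $\rho(Q_{[\omega]})>1$ for all $\omega>0$.
\end{theorem}

\begin{proof}
For $\lambda\neq-1$ put $\Phi(\lambda)=2\operatorname{Re}(1+\lambda)/|1+\lambda|^2$. Then
\begin{equation}\label{Phi}
|1-\omega(1+\lambda)|^2=1+\omega|1+\lambda|^2\big(\omega-\Phi(\lambda)\big).
\end{equation}
For the first claim it is enough to show that every eigenvalue $\lambda$ of $Q$ has $\lambda\neq-1$ and $\Phi(\lambda)\geq\omega^*(\gamma)$. Note that $\omega^*(\gamma)\leq2/(1+\gamma)\leq1$, since $\gamma\geq1$.

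If $\lambda$ is real and nonnegative, then $\lambda\leq\gamma$ by Theorem~\ref{thm:worst}, and $\Phi(\lambda)\geq2/(1+\gamma)$. Otherwise $\lambda=\nu^2$ for a nonreal eigenvalue $\nu$ of $B$. By Propositions~\ref{prop:IB} and \ref{prop:quad}, a polynomial (\ref{quad}) factors as $p(X)=(1+d)(X-\nu)(X-\bar\nu)$. Put $\zeta=ts$, so that $\zeta\leq\gamma$ and $d\leq\gamma$. Evaluating $p$ at $X=\sqrt{-1}$ and comparing coefficients give, respectively,
\[
|1+\nu^2|^2=\frac{(s+t)^2+(1-\zeta)^2}{(1+d)^2},\qquad
2\operatorname{Re}(1+\nu^2)=\frac{(s+t)^2}{(1+d)^2}+\frac{2(1-\zeta)}{1+d}.
\]
The first numerator equals $(1+s^2)(1+t^2)$, so $\lambda\neq-1$. Dividing, we get
\begin{equation}\label{Phi2}
\Phi(\lambda)=1-\frac{(\zeta-1)(1+\zeta+2d)}{(s+t)^2+(1-\zeta)^2}.
\end{equation}
Since $d+\zeta=(1+d)|\nu|^2>0$, the factor $1+\zeta+2d$ is positive. Thus $\Phi(\lambda)\geq1$ if $\zeta\leq1$. If $1<\zeta\leq\gamma$, the inequalities $(s+t)^2\geq4\zeta$ and $d\leq\gamma$ give
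\[
\Phi(\lambda)\geq1-\frac{(\zeta-1)(1+\zeta+2\gamma)}{(1+\zeta)^2}.
\]
The derivative of the last fraction in $\zeta$ is $2[1+3\gamma-(\gamma-1)\zeta]/(1+\zeta)^3$, which is positive for $1\leq\zeta\leq\gamma<3$. So the right side is least at $\zeta=\gamma$, where it equals $\omega^*(\gamma)$.

For the other two claims, take $s=t=\sqrt\gamma$ in Proposition~\ref{prop:ex}. The limiting polynomial is (\ref{quad}) with $d=\zeta=\gamma$, and its roots are not real. By (\ref{Phi2}), $Q$ has eigenvalues $\lambda_N$ with $\Phi(\lambda_N)\to\omega^*(\gamma)$. If $\omega>\omega^*(\gamma)$, then $\omega>\Phi(\lambda_N)$ for large $N$. If $\gamma>1+\sqrt2$, then $\Phi(\lambda_N)<0$ for large $N$. Both claims now follow from (\ref{Phi}).
\end{proof}

The example (\ref{six}) with $\gamma=594$ can be checked by hand. It has $N=6$, $A_0=2\sqrt{66}$ and $A_1=-\sqrt{66}$, and (\ref{g01}) is solved by $g_0=1/11$ and $g_1=1/33$. The left matrix in (\ref{two}) has determinant $20/11$ and squared trace $32/33$. Its eigenvalues are therefore not real, and their squares have real part $16/33-20/11=-4/3$.

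Such examples need a strong edge. If $\sigma\kappa<1$, Theorem~\ref{thm:crit} shows that each eigenvalue of $Q$ is positive or lies in the open unit disc. A small enough $\omega$ then gives convergence at any SNR.

\subsection{Convergence of the Belief Mean}

We return to undamped GBP. A bound on $\rho(Q)$ describes only the asymptotic rate. Since $Q$ need not be normal and the variances change during the iteration, the error might first grow by a factor that depends on the size of the network. The next theorem excludes this. Norms are taken in the whitened coordinates of Section~\ref{sec:model}.

\begin{theorem}\label{thm:belief}
Suppose that $\max\{\rho(Q),r_0\}\leq r<\theta<1$. There is a constant $C$, depending only on $\gamma$, $r$ and $\theta$, such that for every initialization and every $\ell\geq1$,
\[
\|\mu^{(\ell)}-\mu\|\leq C\,\theta^{\ell}\big(\|y\|+\|v^{(1)}\|\big).
\]
In particular, if $\gamma<1$, this holds on every factor graph for every $\theta\in(2\gamma/(1+\gamma),1)$, with $C$ depending only on $\gamma$ and $\theta$.
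\end{theorem}

\begin{proof}
The letter $C$ denotes constants that depend only on $\gamma$, $r$ and $\theta$.

\emph{Step 1: the error recursion.} As in the proof of exactness in \cite{WF}, we compare GBP with a run that is consistent with the true mean. The node vector $\hat u=(\mu,\,y-A\mu)$ satisfies $\hat u=\hat y+SH\hat u$. Since $SH$ is skew-symmetric, $\|\hat u\|\leq\|y\|$. Put $\hat m_k=E\hat u-SG_kF\hat u$. The commutation rules for $S$ and (\ref{Gid}) give
\begin{align*}
S(EF^T-K)\hat m_k&=ESH\hat u-SF\hat u+(ED_k-KG_kKE)\hat u\\
&=-E\hat y-SF\hat u+G_{k+1}^{-1}E\hat u .
\end{align*}
So $\hat m_k$ satisfies (\ref{mrec}). Its beliefs are exact, because
\[
P_k(\hat y+SF^T\hat m_k)=P_k(\hat y+SH\hat u+D_k\hat u)=\hat u .
\]
Define pairs $\xi_k=(u_k,w_k)$ by
\[
\xi_0=(-\hat u,\ m_0+SG_0F\hat u),\qquad \xi_{k+1}=SL_k\xi_k .
\]
By (\ref{split}) and induction, $m_k-\hat m_k=Eu_k+w_k$ and $u_{k+1}=P_kSF^T(m_k-\hat m_k)$. In view of (\ref{belief}),
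\begin{equation}\label{ends}
\|\mu^{(\ell)}-\mu\|\leq\|\xi_{2\ell}\|,\qquad \|\xi_0\|\leq(1+\sigma)\|y\|+\|v^{(1)}\| .
\end{equation}

\emph{Step 2: powers of $L$.} Put $\nu_1=\sqrt{(r+\theta)/2}$ and $\nu_2=\sqrt\theta$, and let $u$ be a complex unit node vector. By Theorem~\ref{thm:crit} and (\ref{Tprop}), $T(\nu)$ is definite for real $\nu$ with $|\nu|>\sqrt r$. Together with Proposition~\ref{prop:quad}, this shows that $g(\nu)=f_u(\nu)/\nu$ is holomorphic and has no zero on $|\nu|>\sqrt r$. It extends to infinity with $g(\infty)=1+u^*Du\geq1$. By (\ref{f}), for $|\nu|\geq\nu_1$,
\[
|g(\nu)|\leq M:=1+\frac\sigma{\nu_1}+\frac{\gamma(\nu_1^2+1)}{\nu_1(\nu_1-\sqrt r)} .
\]
Thus $\log(M/|g|)$ is a nonnegative harmonic function of $1/\nu$ on the disc of radius $1/\nu_1$. Harnack's inequality gives
\[
\log\frac M{|g(\nu)|}\leq\frac{\nu_2+\nu_1}{\nu_2-\nu_1}\log M\qquad\text{for }|\nu|=\nu_2 .
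\]
On this circle, therefore, $|u^*T(\nu)u|\geq1/C$ for every unit $u$, and so $\|T(\nu)^{-1}\|\leq C$. We also have $\|Z(\nu)\|\leq1/(\nu_2-\sqrt r)$ and $\|G^{-1}\|\leq1+\gamma$. Hence (\ref{solve}) gives $\|(\nu I-L)^{-1}\|\leq C$. The circle encloses the spectrum of $L$, so Cauchy's formula gives $\|L^k\|\leq C\nu_2^k$. By (\ref{lift}), $L$ anticommutes with the orthogonal matrix $S$. It follows that $\|(SL)^k\|\leq C\nu_2^k$.

\emph{Step 3: changing variances.} Every matrix in (\ref{lift}) has norm at most $\max\{1,\sigma\}$, and $\|P_k-(I+D)^{-1}\|\leq\gamma\|G_k-G\|$. So Proposition~\ref{prop:var} gives $\|L_k-L\|\leq C\chi^k$. From
\[
\xi_k=(SL)^k\xi_0+\sum_{j<k}(SL)^{k-1-j}S(L_j-L)\xi_j
\]
we see that $e_k=\nu_2^{-k}\|\xi_k\|$ satisfies $e_k\leq Ce_0+C\sum_{j<k}\chi^je_j$. The discrete Gronwall inequality gives $e_k\leq Ce_0\exp(C/(1-\chi))$. With (\ref{ends}), this proves the bound.

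For $\gamma<1$, Theorem~\ref{thm:worst} and its proof allow the choice $r=2\gamma/(1+\gamma)$.
\end{proof}

With zero initial means, $v^{(1)}=0$. For fixed $\gamma<1$, an error of $\epsilon\|y\|$ is then reached in $O(\log(1/\epsilon))$ iterations, whatever the number of agents, their degrees and the dimensions of their variables.

\section{Conclusions}

We have made the condition $\rho(Q)<1$ of \cite{Du,DuJ} explicit on factor graphs with any number of loops. When $\sigma\kappa<1$, it is equivalent to positive definiteness of one sparse symmetric matrix. Over all models with SNR $\gamma$, the supremum of $\rho(Q)$ is $\max\{\gamma,2\gamma/(1+\gamma)\}$. The resulting thresholds for guaranteed convergence are $\gamma=1$ without damping and $\gamma=1+\sqrt2$ with damping, and both are optimal. Below the first, the number of iterations does not depend on the network.

These results concern the synchronous schedule, and we have not treated the boundary values of the thresholds. They complement the guarantees for a single loop \cite{Du} and for scalar pairwise observations \cite{MVR}, which restrict the topology but hold at every SNR. When $\sigma\kappa>1$, nonreal eigenvalues can leave the unit disc, and we do not know a symmetric criterion that decides convergence in that range.

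\end{document}
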